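# Relaxed Plug-and-Play ADMM with Scheduled Hyperparameters and MMSE Denoisers Can Approach the Bayes Risk in Image Deblurring

Claude

*Autonomous unpublished manuscript*

***Abstract*—Plug-and-play (PnP) deblurring keeps its denoiser frozen and tunes only a few scalars. We ask how much this tuning can achieve in the ADMM variant with a relaxed data-fidelity step (R-PnP-ADMM), when its three hyperparameters may change at each iteration and some over-relaxation is allowed. With Gaussian noise and exact minimum mean squared error (MMSE) denoisers, finite schedules come arbitrarily close to the Bayes risk in two settings. The first is a class, specified by uniform bounds, of smooth, stationary, strongly log-concave Markov priors and local, invertible kernels with non-constant gain. Here one deterministic schedule serves every prior, every kernel and all large image sizes. It depends only on the noise level, the bounds, the relaxation range and the accuracy. The second setting is an arbitrary prior with finite variance and full support, and almost every grayscale kernel whose support contains a 2×2 square. Here the schedule depends on the problem. Both results rest on a theorem showing that R-PnP-ADMM can simulate any network of denoiser calls and spectral filters of the blur. These are existence results in exact arithmetic, with no rate in the accuracy.**

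***Index Terms*—Plug-and-play (PnP), alternating direction method of multipliers (ADMM), hyperparameter schedule, posterior mean, non-blind image deblurring.**

## I. Introduction

Non-blind deblurring estimates an image $x\in\mathbb R^n$ from

$$y=Hx+e. \tag{1}$$

Here $H$ is circular convolution with a known kernel $K$, and $e\sim N(0,s^2I)$ with $s>0$. If $x$ has prior $p$, the smallest mean squared error, called the Bayes risk, is attained by the posterior mean $m=\mathbb E[x\mid y,H]$. Every estimator $\hat x$ satisfies

$$\mathbb E|\hat x-x|^2=\mathbb E|m-x|^2+\mathbb E|\hat x-m|^2. \tag{2}$$

PnP methods [18] represent the prior by a denoiser inside a splitting algorithm. Their accuracy depends strongly on a few hyperparameters, which are scheduled by hand [22], learned [19], or estimated during the run [6].

Xing, Katkovnik and Egiazarian [20] introduced R-PnP-ADMM, which relaxes the data-fidelity step by a factor $\beta\in(0,2]$. They report that hyperparameters predicted from the noise level alone work across blur kernels. They also report that, over eight iterations, constant hyperparameters outperform iteration-dependent ones. These observations raise two questions. What is the best error that tuning can achieve? Must the tuning know the kernel or the prior?

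Existing PnP theory mostly describes limit points. Contraction arguments give fixed points [16], [20]. An MMSE denoiser is a proximal map [9], and PnP with such a denoiser finds stationary points of an implicit objective [15], [21]. Hurault [11] extends stationarity guarantees to decreasing noise levels. Such points are generally not posterior means. Approximations of the posterior mean are obtained by injecting noise and averaging [13]. Message passing has exact error predictions, but for randomly rotated operators [8].

Separately, control theory shows that deep compositions of suitable vector fields can interpolate data. These results use specially chosen or generic fields [4], or arbitrary weight matrices [3]. In PnP both the denoiser and the blur are given.

We prove the following results, allowing $\beta$ to exceed 1 by any fixed amount.

1) For an invertible blur and a continuous denoiser family that ranges from the identity to a constant, R-PnP-ADMM approximates every network of denoiser calls and functions of $H^TH$ (Theorem III.1).
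2) With MMSE denoisers, one schedule is nearly Bayes optimal for all large images, over a uniformly bounded class of strongly log-concave Markov priors and nontrivial local kernels (Theorem III.2). Its length does not depend on the image size.
3) For every full-support prior with finite variance, its own MMSE denoisers and a problem-dependent schedule approach the Bayes risk, if $H^TH$ is invertible with eigenvalues of multiplicity at most two (Theorem III.3). Explicit modifications cover singular priors and every grayscale kernel.
4) Exact examples show that constant hyperparameters can leave a gap, that the multiplicity bound is sharp, and that the simulation theorem needs over-relaxation.

## II. Method

### A. R-PnP-ADMM with a schedule

Fix $\bar\beta\in(1,2]$. A *schedule* is a finite deterministic sequence $(\mu_k,\sigma_k,\beta_k)$ with $\mu_k,\sigma_k>0$ and $\beta_k\in(0,\bar\beta]$. **Algorithm 1** is the method of [20] run with such a sequence and a denoiser family $D_\sigma$.

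Algorithm 1: R-PnP-ADMM with a schedule

```
Input: observation y, blur H, denoisers D_σ, schedule.
z^0 = y, u^0 = 0
for each (μ_k, σ_k, β_k) do
    r   = z^{k-1} - u^{k-1}
    x^k = β_k (HᵀH + μ_k I)^{-1}(Hᵀy + μ_k r) + (1 - β_k) r
    z^k = D_{σ_k}(x^k + u^{k-1})
    u^k = u^{k-1} + x^k - z^k
return the last x^k and z^k
```

The MMSE denoisers of a prior $p$ are

$$D_\sigma(v)=\frac{\int x\,e^{-|x-v|^2/(2\sigma^2)}\,p(dx)}{\int e^{-|x-v|^2/(2\sigma^2)}\,p(dx)}. \tag{3}$$

All our denoisers tend to a constant $c$ as $\sigma\to\infty$. For (3), $c$ is the prior mean. Replacing $x,y,z^0,D_\sigma$ by $x-c$, $y-Hc$, $z^0-c$, $D_\sigma(c+\cdot)-c$ subtracts $c$ from every $x^k$ and $z^k$. We work throughout with this *centered* problem, so $c=0$.

### B. Reduction to one state variable

For invertible $H$, put

$$A=H^TH,\qquad t=H^{-1}y,\qquad G_\mu=A(A+\mu I)^{-1}.$$

The data step is $x^k=r+\beta_kG_{\mu_k}(t-r)$. The denoiser input $v^k=x^k+u^{k-1}$ therefore satisfies $v^{k+1}=T(v^k)$, where

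$$T(v)=D_\sigma(v)+\beta G_\mu\big(t+v-2D_\sigma(v)\big) \tag{4}$$

and $(\sigma,\mu,\beta)=(\sigma_k,\mu_{k+1},\beta_{k+1})$. None of these three parameters affects $v^k$.

### C. Reachable estimators

A *problem* consists of a dimension, independent $x,H,e$, and a denoiser family. The blur may be deterministic. For a class of problems, let $\mathcal X$ be the Banach space of estimators $F$, one function of $(H,y)$ for each problem, with finite norm

$$\|F\|=\sup_{\text{problems}}\big(\mathbb E|F|^2/n\big)^{1/2}.$$

For a single problem, $\mathcal X$ is an $L^2$ space. An estimator $F$ is *reachable* if, for every $\varepsilon>0$, one schedule brings both outputs of Algorithm 1 within $\varepsilon$ of $F$.

Let $\mathcal N$ be the smallest closed linear subspace of $\mathcal X$ that contains $t$ and is preserved by $A$ and all $D_\sigma$. It contains the output of every finite network built from these operations, with any depth and any number of stored images.

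## III. Analysis

### A. Simulation of denoiser networks

**Assumption 1.** *There is $\psi>0$ with $\psi I\preceq A\preceq\psi^{-1}I$ in all problems, and $t,z^0\in\mathcal X$.*

**Assumption 2.** *Each $D_\sigma$ maps $\mathcal X$ continuously into itself. For each $F\in\mathcal X$, $D_\sigma(F)\to F$ as $\sigma\to0$ and $D_\sigma(F)\to0$ as $\sigma\to\infty$.*

Under Assumption 1, polynomial approximation shows that every continuous function of $A$ preserves $\mathcal N$.

**Theorem III.1** (Simulation)**.** *Under Assumptions 1 and 2, every element of $\mathcal N$ is reachable.*

The proof computes a value, uses it and then removes it, as in the register programs of Ben-Or and Cleve [1]. Here the previous content of the single register is kept at a small amplitude.

*Proof.* Let $\mathcal R$ be the closure of the set of states $v^k$ produced by all schedules. Call a map $\mathcal X\to\mathcal X$ *admissible* if it preserves $\mathcal R$. The continuous maps (4) are admissible. Compositions and pointwise limits of admissible maps are admissible.

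*Affine maps.* Letting $\mu\to0$ in (4) gives the admissible map

$$v\mapsto\beta v+(1-2\beta)D_\sigma(v)+\beta t. \tag{5}$$

Its limits as $\sigma\to\infty$ and $\sigma\to0$ include

$$v\mapsto\beta(v+t),\qquad v\mapsto(1-\bar\beta)v+\bar\beta t.$$

Compositions of these have the form $v\mapsto av+bt$. Since $\bar\beta>1$, every slope $a\ne0$ occurs. If such a composition $\Phi$ has slope $a$, choose another, $\Psi$, with slope $-1/a$. Then $\Psi\Phi$ is an involution, so $\Phi^{-1}=\Psi\Phi\Psi$ is admissible. Conjugating $v\mapsto v+t$ by $\Phi$ gives translation by $at$. Hence all maps $v\mapsto av+bt$ with $a\neq0$ are admissible. Letting $a\to0$ with $b=0$ shows $0\in\mathcal R$.

Let $\mathcal F$ be the set of $F$ for which translation by $F$ is admissible. It is closed, additive and contains $t$. Conjugation by scalings shows that it is a linear subspace.

*Filters.* Taking $\beta=1$ and $\sigma\to\infty$ in (4) gives $v\mapsto G_\mu(v+t)$, so $G_\mu$ is admissible. Taking $\sigma\to0$ gives $v\mapsto t+(I-\beta G_\mu)(v-t)$, so $I-\beta G_\mu$ is admissible. So is

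$$G_\mu^{-1}=\lim_{\beta\uparrow1}\frac{I-\beta G_{(1-\beta)\mu}}{1-\beta}.$$

Conjugation by $G_\mu$ gives $G_\mu\mathcal F\subset\mathcal F$. Since $\mu G_\mu\to A$ as $\mu\to\infty$, we get $A\mathcal F\subset\mathcal F$.

*Denoisers.* Take $\beta=1/(2+\delta)$ in (5), with $\delta>0$. After an affine correction, $v\mapsto v+\delta D_\sigma(v)$ is admissible. For $F\in\mathcal F$, each arrow in

$$w\mapsto F+\delta w\mapsto F+\delta w+\delta D_\sigma(F+\delta w)\mapsto w+D_\sigma(F+\delta w)$$

is therefore admissible. Letting $\delta\to0$ gives $D_\sigma(F)\in\mathcal F$. Thus $\mathcal N\subset\mathcal F\subset\mathcal R$.

Finally, given a state $v^k$, choose $\sigma_k$, then $\beta_{k+1}$, then $\sigma_{k+1}$ small. Both $x^{k+1}$ and $z^{k+1}$ are then as close to $v^k$ as desired. ∎

Conversely, if $z^0\in\mathcal N$, all iterates lie in $\mathcal N$. In that case $\mathcal N$ is exactly the set of reachable estimators.

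### B. One schedule for all convex Markov priors

Fix $s>0$ and $M\ge2$. Let $\mathcal C(M)$ be the class of problems on periodic $N\times N$ grayscale images, $N$ arbitrary, with the denoisers (3) and the following properties.

**Assumption 3.** *The prior is $p\propto e^{-V}$, where $V\in C^3$ is shift invariant and $M^{-1}I\preceq\nabla^2V\preceq MI$. Each $\partial_iV$ depends only on pixels within distance $M$ of $i$. The third partial derivatives of $V$ and the pixel mean before centering are bounded by $M$ in absolute value.*

**Assumption 4.** *The kernel is supported within distance $M$ of the origin. The trigonometric polynomial $|\hat K|^2$ takes values in $[M^{-1},M]$, and $\max|\hat K|^2-\min|\hat K|^2\ge M^{-1}$.*

For suitable $M$, Assumption 3 covers smoothed total variation with a small quadratic term. Kernels may have any symmetry.

**Theorem III.2** (A common Bayes schedule)**.** *For every $\varepsilon>0$ there are an integer $N_0$ and a schedule, depending only on $s,M,\bar\beta,\varepsilon$, such that in every problem of $\mathcal C(M)$ with $N\ge N_0$, both outputs $\hat x$ of Algorithm 1 satisfy*

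$$\frac1n\mathbb E|\hat x-x|^2\le\frac1n\mathbb E|m-x|^2+\varepsilon .$$

We construct the mean of a Langevin chain inside $\mathcal N$. The algorithm has no source of randomness, so the driving noise is made from spectral bands of the observation. This is related to the surrogate data of [17].

*Proof.* Constants $C$ depend only on $s$ and $M$. Let $\Sigma=\operatorname{Cov}(x)$. By the Brascamp–Lieb inequality [2], $\Sigma\preceq MI$, each $D_\sigma$ is 1-Lipschitz, and $t=x+H^{-1}e$ satisfies

$$\operatorname{Var}\varphi(t)\le C\,\mathbb E|\nabla\varphi(t)|^2. \tag{6}$$

In particular $\mathbb E\langle a,t\rangle^4\le C|a|^4$ for every vector $a$. Assumption 1 holds.

**Step 1: weak denoising gives $\nabla V$.** Integration by parts under the denoising posterior in (3) gives

$$\sigma^{-2}(v-D_\sigma(v))=\mathbb E[\nabla V(x)\mid v],$$

$$\mathbb E\big[\sigma^{-2}|x-v|^2+\langle\nabla V(x),x-v\rangle\bigm|v\big]=n.$$

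The second identity and convexity imply $\mathbb E[|x-v|^2\mid v]^{1/2}\le\sigma\sqrt n+\sigma^2|\nabla V(v)|$. Also $|\nabla V(v)|\le C(\sqrt n+|v|)$, because $\mathbb E_p\nabla V=0$. Hence, for $\sigma\le1$,

$$\big|\sigma^{-2}(v-D_\sigma(v))-\nabla V(v)\big|\le C\sigma(\sqrt n+|v|). \tag{7}$$

This gives the first limit in Assumption 2 and shows that $\nabla V$ preserves $\mathcal N$.

**Step 2: strong denoising gives $\Sigma$.** Fix $v$ and put $\delta=\sigma^{-2}\le1$. Let $X_\tau$ be the stationary Langevin diffusion for $p$. Let $X^\delta_\tau$ have the same initial point and Brownian motion, with drift $-\nabla V(X^\delta)+\delta(v-X^\delta)$. Then $\mathbb EX_\tau=0$, and $\mathbb EX^\delta_\tau\to D_\sigma(v)$ as $\tau\to\infty$. Strong convexity gives

$$\tfrac{d}{d\tau}|X^\delta-X|\le-M^{-1}|X^\delta-X|+\delta|v-X|.$$

Thus $|D_\sigma(v)|\le C\delta(\sqrt n+|v|)$, which completes the verification of Assumption 2.

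Define $Z_0=0$ and $\dot Z=-\nabla^2V(X)Z+v-X$. Over a time $\tau$, the propagator of the homogeneous equation has $\ell^2$ norm at most $e^{-\tau/M}$. By locality its $\ell^\infty$ norm is at most $e^{C\tau}$. The Riesz–Thorin theorem gives $q\in(2,4]$, depending only on $M$, for which its $\ell^q$ norm is at most $e^{-\tau/(2M)}$. Minkowski's inequality then gives

$$\sup_\tau\mathbb E|Z_\tau|_q^q\le C(n+|v|_q^q).$$

Put $R=\nabla V(X+\delta Z)-\nabla V(X)-\delta\nabla^2V(X)Z$. With $a_i=\delta\max_{|j-i|\le M}|Z_j|$, we have $|R_i|\le C\min(a_i,a_i^2)\le Ca_i^{q/2}$. So $|R|^2\le C\delta^q|Z|_q^q$. The error $E=X^\delta-X-\delta Z$ satisfies

$$\dot E=-\big[\nabla V(X^\delta)-\nabla V(X+\delta Z)\big]-\delta E-R-\delta^2Z .$$

Therefore $\frac d{d\tau}|E|\le-M^{-1}|E|+|R|+\delta^2|Z|$. Let $\bar Z$ be a limit point of $\mathbb EZ_\tau$ as $\tau\to\infty$. It does not depend on $\delta$, and

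$$|D_\sigma(v)-\delta\bar Z|^2\le C\delta^q(n+|v|_q^q).$$

Since $q>2$, $\bar Z$ is the derivative of (3) in $\delta$ at zero. That derivative is $\Sigma v-\frac12\operatorname{Cov}(x,|x|^2)$. Subtracting the case $v=0$ yields

$$\big|\sigma^2(D_\sigma(v)-D_\sigma(0))-\Sigma v\big|^2\le C\delta^{q-2}(n+|v|_q^q). \tag{8}$$

Consequently $\Sigma F\in\mathcal N$ whenever $F\in\mathcal N$ has uniformly bounded fourth pixel moments. By induction, every polynomial in $\Sigma$ and $A$, applied to $t$, lies in $\mathcal N$. Both matrices are circulant, so they commute. The Weierstrass theorem gives

$$\varphi(\Sigma,A)\,t\in\mathcal N\quad\text{for every continuous }\varphi\text{ on }[0,M]\times[M^{-1},M]. \tag{9}$$

**Step 3: locally white noise from the observation.** Choose continuous functions $\chi_1,\dots,\chi_B$ on $[M^{-1},M]$ with $\sum_b\chi_b^2=1$. Let each be supported in an interval of length $\zeta$, with $\chi_b\chi_{b'}=0$ for $|b-b'|>1$. The covariance of $t$ is $\Sigma_t=\Sigma+s^2A^{-1}$. Set

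$$\eta^b=\chi_b(A)\Sigma_t^{-1/2}t,\qquad\Gamma=\sum_b\eta^b(\eta^b)^T,\qquad\pi_b=\tfrac1n\operatorname{tr}\chi_b(A)^2.$$

Then $\eta^b\in\mathcal N$ by (9), $\mathbb E\Gamma=I$, and $\sum_b\pi_b=1$.

Let $a_b^i$ be column $i$ of $\chi_b(A)\Sigma_t^{-1/2}$. Then $\Gamma_{ij}=t^TQt$ with $Q=\sum_ba_b^i(a_b^j)^T$. Diagonal entries of a circulant matrix equal its normalized trace. Hence $|\langle a_b^i,a_{b'}^i\rangle|\le C\sqrt{\pi_b\pi_{b'}}$, and this inner product vanishes for $|b-b'|>1$. By (6),

$$\mathbb E(\Gamma-I)_{ij}^2\le C\|Q\|_F^2\le C\!\!\sum_{|b-b'|\le1}\!\!\pi_b\pi_{b'}\le C\max_b\pi_b. \tag{10}$$

The right side tends to zero as $\zeta\to0$ and $N\to\infty$, uniformly over the kernels. Otherwise, by compactness, there are kernels converging to some $K$ satisfying Assumption 4, and sizes tending to infinity, with a fixed fraction of the eigenvalues in intervals shrinking to a point. The eigenvalue distributions converge weakly to the law of $|\hat K|^2$ at a uniform frequency. That law would have an atom. This is impossible for a non-constant trigonometric polynomial.

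**Step 4: the Langevin mean.** For inputs $\xi^1,\dots,\xi^J\in\mathbb R^n$, put $w^0=0$ and

$$w^j=w^{j-1}-h\big[\nabla V(w^{j-1})+s^{-2}A(w^{j-1}-t)\big]+\sqrt{2h}\,\xi^j. \tag{11}$$

The posterior potential has Hessian between $M^{-1}I$ and $LI$, where $L=M+M/s^2$. Take $h\le1/L$ and independent standard Gaussian inputs. Theorem 1 of [5] bounds the 2-Wasserstein distance from the law of $w^J$ to the posterior, given $t$, by

$$(1-h/M)^J\,\mathbb E[|x|^2\mid t]^{1/2}+1.65\,LM\sqrt{hn}.$$

We can thus fix $h$ and $J$, depending only on $s,M,\varepsilon$, so that $\bar w=\mathbb E[w^J\mid t]$ satisfies $\|\bar w-m\|\le\sqrt\varepsilon/3$.

For $g\in\mathbb R^{J\times B}$, let $F_g$ be the output of (11) with $\xi^j=\sum_bg_{jb}\eta^b$. Steps 1 and 3 give $F_g\in\mathcal N$. The map $g\mapsto F_g$ is Lipschitz into $\mathcal X$, so its standard Gaussian average $\bar F$ also lies in $\mathcal N$. Given $t$, $\bar F$ is the mean of (11) with independent $N(0,\Gamma)$ inputs.

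Pixel $i$ of $w^J$ depends on the inputs only in a window $\Lambda$ of radius $2MJ$. On this window, couple the two kinds of input as $\xi^j_\Lambda$ and $\Gamma_\Lambda^{1/2}\xi^j_\Lambda$, where $\Gamma_\Lambda$ is the principal submatrix. The deterministic part of (11) is nonexpansive, so

$$|\bar F_i-\bar w_i|\le J\sqrt{2h}\,\|\Gamma_\Lambda^{1/2}-I\|_F\le J\sqrt{2h}\,\|\Gamma_\Lambda-I\|_F.$$

By (10), we can choose $\zeta$ and $N_0$ so that $\mathbb E|\bar F_i-\bar w_i|^2\le\varepsilon/9$ for all $i$ and all $N\ge N_0$. Theorem III.1 gives one schedule whose outputs are within $\sqrt\varepsilon/3$ of $\bar F$ over the whole class. The triangle inequality and (2) finish the proof. ∎

**Kernels with zeros.** The lower bound on $|\hat K|$ can be dropped if the data step of the centered problem uses a modified blur $H'$. Give $H'$ the phase of $H$, taken as 1 at zeros, and set $A'=H'^TH'=H^TH+M^{-1}I$. Then $t=H'^{-1}y$ satisfies (6) and has covariance $(H^TH\Sigma+s^2I)A'^{-1}$, which is bounded above and below. The true likelihood gradient is $s^{-2}\big(H^THw-(H^THA')^{1/2}t\big)$. It involves only continuous functions of $A'$, so the same proof applies.

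### C. Arbitrary priors

We now drop convexity, smoothness, locality and stationarity. Let $p$ be any prior with finite second moments. Put $p_\nu=p*N(0,\nu^2I)$, where $\nu>0$ is arbitrary, and $\nu=0$ is also allowed if $p$ has full support. In this subsection $D_\sigma$ denotes the MMSE denoiser of $p_\nu$. By Tweedie's formula it is a relaxed version of the MMSE denoiser $D^p$ of $p$:

$$D_\sigma=I+\frac{\sigma^2}{\sigma^2+\nu^2}\Big(D^p_{\sqrt{\sigma^2+\nu^2}}-I\Big).$$

**Theorem III.3** (Bayes risk for every prior)**.** *The posterior mean under $p$ is reachable, so the infimum of the risk over schedules equals the Bayes risk, in each of the following cases.*

*(a) $H$ is fixed and invertible, and every eigenvalue of $A$ has multiplicity at most two.*

*(b) $H$ is random and satisfies Assumption 1, and for some $v$ the vectors $D_1(av)$, $a\in\mathbb R$, of the centered denoiser span $\mathbb R^n$. The schedule then does not depend on the realized kernel.*

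*(c) $H$ is any fixed periodic grayscale blur, possibly singular, and the data step of the centered problem uses a suitable blur $H'$, which can be taken arbitrarily close to $H$.*

Case (a) covers almost every grayscale kernel on a support containing a $2\times2$ square. Indeed, if $|\hat K(\xi)|^2=|\hat K(\xi')|^2$ as polynomials in $K$, then $\cos(\xi\cdot d)=\cos(\xi'\cdot d)$ for $d=(1,0),(0,1),(1,1)$. This forces $\xi'=\pm\xi$.

The spanning condition in (b) holds for i.i.d. non-Gaussian pixels. Their scalar denoiser $\phi$ is analytic and not a polynomial, so the functions $a\mapsto\phi(av_i)$ are linearly independent for distinct positive $v_i$. The condition also holds for all but finitely many mixtures of any centered prior with such a centered prior, because the relevant determinant is rational in the mixing weight.

The proof follows the pattern of Stone–Weierstrass theorems for matrix fields [7] and of Goursat's lemma. The main issue is that the denoiser may fail to distinguish two situations. We show that the posterior mean then does not distinguish them either.

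*Proof.* The weight in (3) decreases with $|x-v|$, so $|D_\sigma(v)-v|\le\mathbb E_{p_\nu}|x-v|$ for all $\sigma$. Full support gives $D_\sigma(v)\to v$ as $\sigma\to0$, and $D_\sigma(v)\to0$ as $\sigma\to\infty$. Linear growth and dominated convergence now give Assumption 2. Each $D_\sigma$ is analytic and has a symmetric positive semidefinite Jacobian. In particular $D_1=\nabla\Phi$, where

$$\Phi(v)=\log\int e^{\langle v,x\rangle-|x|^2/2}\,p_\nu(dx).$$

In case (c), give $H'$ the phase of $H$ and distinct positive moduli on the frequency pairs $\{\xi,-\xi\}$. Define $A$ and $t$ from $H'$. In all three cases the posterior is proportional to

$$\exp\big(\langle Q_1t,x\rangle-\tfrac12\langle x,Q_2x\rangle\big)\,p(dx), \tag{12}$$

where $Q_1$ and $Q_2\succeq0$ are fixed polynomials in $A$. They equal $A/s^2$ in (a) and (b), and $H^TH'/s^2$ and $H^TH/s^2$ in (c). Write $\omega=(A,t)$. Given $A$, the vector $t$ has a density. By Theorem III.1 it suffices to prove $m\in\mathcal N$.

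**Step 1: the span of the networks.** Enumerate as $F_0=0,F_1,\dots$ the expressions built from $t$ by $A$, rational linear combinations, and $D_\sigma$ with rational $\sigma$. They are dense in $\mathcal N$. Let $S_\omega$ be the closure of $\{F_l(\omega)\}_l$. It is a subspace preserved by $A$, by every $D_\sigma$, and by $\nabla D_\sigma(v)$ for $v\in S_\omega$. We write $P_W$ for orthogonal projection onto a subspace $W$.

In case (b), analyticity gives $S_\omega=\mathbb R^n$ almost surely.

In cases (a) and (c), $S_\omega$ is the sum of its intersections with the eigenspaces $E$ of $A$. Each intersection contains $P_Et\ne0$ almost surely. Suppose $\dim E=2$. If $\det(P_Ev,P_ED_1(v))$ is not identically zero, then $E\subset S_\omega$ almost surely. Otherwise $\Phi$ depends on $P_Ev$ only through its length, and we call $E$ *radial*. Then $p_\nu$ and $p$ are invariant under the orthogonal group of $E$. The reflection of $E$ that fixes $t$ also fixes every $F_l(\omega)$ and $m(\omega)$, so $S_\omega\cap E=\mathbb RP_Et$.

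We discard the exceptional null set. In all cases $m(\omega)\in S_\omega$.

**Step 2: multipliers and blocks.** Call a bounded Borel matrix field $Y(\omega)$ a *multiplier* if $Y\mathcal N\subset\mathcal N$. Multipliers form an algebra closed under bounded pointwise limits. Bounded Borel functions of a symmetric multiplier are therefore multipliers.

The map $D_\sigma$ is continuous and monotone on the Hilbert space $\mathcal N$. By Minty's theorem [14], $I+D_\sigma$ maps $\mathcal N$ onto itself. Hence its pointwise inverse, which is 1-Lipschitz, preserves $\mathcal N$. Differentiating this inverse shows that

$$B_{l,\sigma}=(I+\nabla D_\sigma(F_l))^{-1}$$

is a multiplier. Let $\mathcal A$ be the countable algebra over $\mathbb Q$ generated by $I$, $A$ and the $B_{l,\sigma}$ with rational $\sigma$.

The generators are symmetric, so $S_\omega$ is an orthogonal sum of minimal $\mathcal A(\omega)$-invariant subspaces. Fix such a decomposition and call its members *blocks*. On $S_\omega$ the Jacobians are block diagonal. Thus $P_WD_\sigma(v)=D^W_\sigma(P_Wv)$ for maps $D_\sigma^W:W\to W$. Call a block *linear* if all $D^W_\sigma$ are affine, and *nonlinear* otherwise.

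The projection $\Pi(\omega)$ onto the sum of the nonlinear blocks is a multiplier. To see this, enumerate the fields $(B_{l,\sigma}-B_{0,\sigma})Y$, $Y\in\mathcal A$, as $Z_j$. Form a uniformly convergent sum $Z=\sum_jc_jZ_j^TZ_j$ with $c_j>0$. It vanishes on linear blocks. On a nonlinear block its kernel is invariant and proper, hence zero. So $\Pi=1_{(0,\infty)}(Z)P_{S_\omega}$, and the Borel field $P_{S_\omega}$ acts as the identity on $\mathcal N$.

We claim that, on the range of $\Pi$,

$$\operatorname{span}_{\mathbb R}\mathcal A(\omega)=\bigoplus_{W\text{ nonlinear}}\operatorname{End}(W). \tag{13}$$

By the double commutant theorem, it suffices to show that a commuting matrix is block diagonal and scalar on each block. Its component $Y:W\to W'$ between distinct blocks satisfies

$$Y\nabla D^W_\sigma(v)=\nabla D^{W'}_\sigma(0)\,Y\qquad(v\in W).$$

Since $W$ is nonlinear, $Y$ has a nonzero kernel. The kernel is invariant, so $Y=0$. Within one block, the symmetric part of a commuting matrix is scalar by minimality. Its skew part $Y$ satisfies $\Theta(Ya,b,c)=-\Theta(a,Yb,c)$ for each symmetric tensor $\Theta=\nabla^2D^W_\sigma(v)$. Applying this three times gives $\Theta(Ya,b,c)=0$. The range of $Y$ is invariant and cannot be all of the nonlinear block, so $Y=0$. This proves (13).

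**Step 3: factorization of the posterior.** A line $\mathbb RP_Et$ in a radial plane is a one-dimensional eigenspace of $A$ on $S_\omega$. It therefore lies in one block. Let $\hat W$ be the sum of $W$ and the radial planes whose lines it contains. In case (b), put $\hat W=W$. Then $\mathbb R^n=\bigoplus\hat W$, orthogonally, and $A$ preserves each summand.

The function $\Phi-\Phi(0)$ is additive over the blocks of $S_\omega$. Every vector can be moved into $S_\omega$ by rotations of radial planes, so it is also additive over the $\hat W$. Thus $p_\nu$ is a product over the $\hat W$. Dividing characteristic functions gives the same for $p$. The posterior (12) factorizes accordingly.

On a linear block $\Phi$ is quadratic, and it is even in each radial coordinate. It is therefore quadratic on $\hat W$, and the corresponding factor of $p$ is Gaussian, possibly degenerate. With $\Sigma=\operatorname{Cov}_p(x)$, this gives

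$$(I-\Pi)m=(I-\Pi)\,\Sigma^{1/2}\big(I+\Sigma^{1/2}Q_2\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}Q_1t.$$

The constant matrix $\Sigma=\lim_{\sigma\to\infty}\sigma^2\nabla D_\sigma(0)-\nu^2I$ is a multiplier. Hence $(I-\Pi)m\in\mathcal N$.

**Step 4: equivalent blocks have matching posterior means.** Let $W$ and $W'$ be nonlinear blocks at $\omega=(A,t)$ and $\omega'=(A',t')$. Suppose that an isometry $U$ from $W$ onto $W'$ satisfies $UY(\omega)=Y(\omega')U$ for all $Y\in\mathcal A$. We show that, for one sign $\rho=\pm1$,

$$P_{W'}F_l(\omega')=\rho UP_WF_l(\omega)\ \text{ for all }l,\qquad P_{W'}m(\omega')=\rho UP_Wm(\omega). \tag{14}$$

Let $R\subset W\times W'$ be the closure of the pairs $(P_WF_l(\omega),P_{W'}F_l(\omega'))$. It is a subspace that projects onto both factors. It is preserved by $(A,A')$ and by $(D^W_\sigma,D^{W'}_\sigma)$. For $(v,v')\in R$,

$$U\nabla D^W_\sigma(v)=\nabla D^{W'}_\sigma(v')U.$$

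Nonlinearity therefore excludes $R=W\times W'$. The subspace $\{v':(0,v')\in R\}$ is invariant under $A'$ and all Jacobians on $W'$. It is proper, so it is zero. The same holds with the factors exchanged. Thus $R$ is the graph of a linear bijection $g$ with

$$gA=A'g,\qquad gD^W_\sigma=D^{W'}_\sigma g.$$

Differentiation shows that $U^{-1}g$ commutes with $\mathcal A(\omega)$. By (13), $g=\rho U$ for some real $\rho\neq0$.

Radial planes occur only when $A=A'$, and then $g$ maps the line in each such plane into the same plane. Extend $U$ isometrically within these planes, and extend $g=\rho U$ with it. By rotation invariance, $g:\hat W\to\hat W'$ conjugates the MMSE denoisers of the two factors of $p_\nu$.

To determine $\rho$, consider the score $a(v,\tau)=(D_{\sqrt\tau}(v)-v)/\tau$ of the factor on $\hat W$. The heat equation for its smoothed density gives

$$\partial_\tau a=(\nabla a)a+\tfrac12\Delta a. \tag{15}$$

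After identifying the two spaces by $U$, the score on $\hat W'$ is $\rho\,a(v/\rho,\tau)$. It also satisfies (15). Comparing the two equations gives $(\rho-\rho^{-1})\Delta a=0$. If $\rho^2\ne1$, then $a$ is harmonic with linear growth, hence affine. This contradicts the nonlinearity of $W$.

So $g$ is an isometry. An MMSE denoiser determines its prior, so $g$ carries one factor of $p_\nu$, and hence of $p$, to the other. It also matches the components of $t,Q_1,Q_2$. By (12) it matches the posterior means, which proves (14).

**Step 5: assembling $\Pi m$.** Enumerate the symmetric elements of $\mathcal A$ and rescale them to have summable uniform norms. Sum them with independent coefficients uniform on $[0,1]$. By (13), for each $\omega$ this sum almost surely has simple spectrum on the range of $\Pi$. By Fubini's theorem, we can fix coefficients for which this holds for almost every $\omega$. Call the resulting multiplier $X$, and discard the null set.

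Let $u_j(\omega)$ be Borel unit eigenvectors of $X$ forming a basis of the range of $\Pi$. Each lies in one block. For a function $\kappa(\omega,j)$, write $[\kappa]=\sum_j\kappa(\omega,j)u_ju_j^T$. Put $\chi_Y(\omega,j)=\langle u_j,Yu_j\rangle$ and $\chi=(\chi_Y)_{Y\in\mathcal A}$. Along partitions of $\mathbb R$ into shrinking intervals $\mathcal I$,

$$\sum_{\mathcal I}1_{\mathcal I}(X)\,Y\,1_{\mathcal I}(X)\,\Pi\to[\chi_Y]$$

boundedly and pointwise. So $[\chi_Y]$ is a multiplier. By the monotone class theorem, so is $[\varphi\circ\chi]$ for every bounded Borel $\varphi$.

Let $l_*(\omega,j)$ be the least $l$ with $\langle u_j,F_l\rangle\ne0$, and let

$$\kappa(\omega,j)=\langle u_j,m\rangle/\langle u_j,F_{l_*}\rangle.$$

Suppose $\chi(\omega,j)=\chi(\omega',j')$. Then $Y(\omega)u_j(\omega)\mapsto Y(\omega')u_{j'}(\omega')$ preserves inner products, because $\mathcal A$ is closed under transposition. It extends to an isometry $U$ between the two blocks, as in Step 4, with $Uu_j(\omega)=u_{j'}(\omega')$. By (14), both $l_*$ and $\kappa$ agree at the two points.

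On a standard Borel space, a Borel function that is constant on the fibers of a Borel map $\chi$ is a Borel function of $\chi$. This follows from Lusin's separation theorem [12, Theorem 14.7]. Hence, for every integer $L$,

$$\sum_{l\le L}\big[\kappa\,1_{\{l_*=l,\ |\kappa|\le L\}}\big]F_l=\sum_{j:\ l_*\le L,\ |\kappa|\le L}\langle u_j,m\rangle u_j$$

lies in $\mathcal N$. The right side has norm at most $|m|$ and converges pointwise to $\Pi m$. Thus $\Pi m\in\mathcal N$, and Step 3 gives $m\in\mathcal N$. ∎

## IV. Evaluation

We test the scope of the theorems on three exact examples.

**Constant versus scheduled hyperparameters.** Let $n=2$, and let $A$ have eigenvalues $\lambda_1,\lambda_2$. In its eigenbasis, take independent coordinates with density $e^{-|x|}/2$. The scalar MMSE denoiser is an increasing 1-Lipschitz bijection, so $f_\sigma=D_\sigma^{-1}-I$ is nondecreasing. By (4), a fixed point for constant hyperparameters satisfies

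$$t_i-z_i=(h_i^{-1}-1)f_\sigma(z_i),\qquad h_i=\frac{\beta\lambda_i}{\lambda_i+\mu}.$$

The posterior mean satisfies $t_i-m_i=f_{s_i}(m_i)$, with $s_i=s/\sqrt{\lambda_i}$.

Suppose such fixed points converge to $m$ in $L^2$ as the hyperparameters vary. Along a subsequence they converge almost everywhere. By monotonicity, $(h_i^{-1}-1)f_\sigma\to f_{s_i}$ pointwise. So $f_{s_1}$ and $f_{s_2}$ are proportional.

However, $f_\sigma(\infty)=\sigma^2$, and integration by parts gives

$$\frac{f_\sigma'(0)}{f_\sigma(\infty)}=\frac{\mathbb E|x|}{\mathbb Ex^2},$$

with moments taken under the density proportional to $e^{-|x|-x^2/(2\sigma^2)}$. This ratio tends to $\infty$ as $\sigma\to0$ and to $1/2$ as $\sigma\to\infty$. For small $s_1$ and large $s_2$, the risks of all fixed points are therefore bounded away from the Bayes risk. Schedules close this gap by Theorem III.3(a).

**Multiplicity three.** Let $p$ be the product of two copies of $\frac12N(0,I_3)+\frac12N(0,2I_3)$. Let $H=A^{1/2}$ with

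$$A=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_2)\oplus\operatorname{diag}(\lambda_1,\lambda_1,\lambda_2),\qquad\lambda_1\ne\lambda_2.$$

In a suitable basis this is a periodic blur on six pixels. In either factor, let $t',t''$ be the components of $t$ for $\lambda_1,\lambda_2$. By induction, every iterate has the form

$$\alpha_1(|t'|,|t''|)\,t'+\alpha_2(|t'|,|t''|)\,t'',$$

with the same functions $\alpha_1,\alpha_2$ in both factors. This property passes to $L^2$ limits. At equal values of $|t'|,|t''|$, however, the posterior odds of the two mixture components differ between the factors by the ratio

$$\left(\frac{(2+s_1^2)(1+s_2^2)}{(1+s_1^2)(2+s_2^2)}\right)^{1/2}\ne1.$$

So $m$ has different coefficient functions in the two factors and is not reachable. The bound in Theorem III.3(a) cannot be raised to three.

**Role of over-relaxation.** Let $n=1$ and $H=1$, let $x$ be standard Gaussian, and let $D_\sigma$ be soft thresholding. Then $\mathcal N$ contains all odd continuous piecewise linear functions of $t$ with finitely many pieces, and hence $2\sin t$.

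If all $\beta_k\le1$, then $h=\beta/(1+\mu)\in(0,1)$, and (4) becomes

$$T(v)=(1-h)D_\sigma(v)+h(v-D_\sigma(v))+ht.$$

Thus $v^k$ and $z^k$ are nondecreasing in $t$. Also $x^{k+1}-ht=(1-h)(2D_\sigma-I)(v^k)$ has at most three monotone pieces. Since $2\sin t-ht$ has infinitely many for every $h\in[0,1]$, neither output can approach $2\sin t$. So Theorem III.1 fails for $\bar\beta=1$. We do not know whether Theorems III.2 and III.3 also fail there.

**Limitations.** The schedules use extreme hyperparameter values and exact arithmetic. Only their final iterates are controlled, and we give no rate for their length as $\varepsilon\to0$. The results therefore do not conflict with the eight-iteration experiments of [20]. In Theorem III.3 the length may grow very quickly with $n$. The related task of posterior sampling from denoisers is intractable in general under cryptographic assumptions [10].

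## V. Conclusion

With over-relaxation and exact MMSE denoisers, three scalars per iteration suffice for R-PnP-ADMM to approach the posterior mean. This holds for every full-support prior with finite variance when the blur is generic in the sense of Theorem III.3(a). Within the class $\mathcal C(M)$ of convex Markov priors and local kernels, one schedule per noise level and accuracy serves all priors, all kernels and all large images. In that class, a tuning rule that sees only the noise level loses nothing in the limit of long schedules and large images. Finding short and numerically stable schedules remains open.
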